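\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defn}{Definition}
\newtheorem{definition}[defn]{Definition}
\newtheorem{assumption}[defn]{Assumption}
\newtheorem{lemma}[defn]{Lemma}
\newtheorem{proposition}[defn]{Proposition}
\newtheorem{theorem}[defn]{Theorem}
\newtheorem{corollary}[defn]{Corollary}
\newtheorem{remark}[defn]{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dt}{\,\mathrm{d}t}

\begin{document}

\title{Manifold Turnpikes, Terminal Angles and Small Divisors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quadratic strict dissipativity and bounded optimal costs imply that optimal trajectories spend a time $O(\eps^{-2})$ outside the $\eps$-neighborhood of a manifold turnpike. We study how far this bound can be improved for mechanical systems with block-diagonal mass matrix, fully actuated shape variables, and unactuated cyclic angles whose terminal values are prescribed. For a frequency map of finite type and a coercive cost that is quadratic in the control, we prove an upper bound given by a lattice minimization problem. In the absence of resonances, it yields the exact worst-case exponent. Every exponent in $[1,2]$ occurs. With one shape variable and $k$ angles, the exponent is $2-4/(k^2+k+2)$ for almost every $k$-jet of the frequency map. For a Lagrange top whose optimal trim is horizontal and whose momenta have an irrational ratio, it is $2-1/\kappa$, where $\kappa$ is the irrationality exponent of that ratio. For an explicit cost and any rational ratio other than $\pm1$, the order $\eps^{-2}$ is attained, even by the distance to the whole trim manifold.
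\end{abstract}

\section{Introduction}

A configuration variable of a mechanical system is cyclic if the Lagrangian depends on it only through its velocity. If no force acts on such a variable, its momentum is conserved, and Routh's procedure leaves a system in the remaining shape variables~\cite{MR}. Holding the shape fixed produces a uniform rotation of the cyclic angles. These motions are examples of the trim primitives used in motion planning~\cite{FDF}. The angles can still be steered, but only indirectly, because their frequencies depend on the shape.

Turnpike theory, which began in economics~\cite{DSS}, describes the solutions of optimal control problems (OCPs) on long horizons; see~\cite{TZsurvey} for a survey and~\cite{FKJB} for the role of dissipativity. Faulwasser, Fla\ss{}kamp, Ober-Bl\"obaum, Schaller and Worthmann~\cite{FFOSW} connected this theory with trims. They introduced strict dissipativity with respect to a manifold. Together with cost controllability, it bounds the time spent at distance more than $\eps$ from the manifold by $C/\alpha(\eps)$, where $\alpha$ is the dissipation rate. For a quadratic rate, this is $C\eps^{-2}$. Karsai~\cite{Karsai} applied the same argument to port-Hamiltonian systems.

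Better bounds are known when a linearization governs the problem. The exponential turnpike theorem~\cite{TZ} corresponds to a time $O(\log(1/\eps))$. It was extended to trims in~\cite{FMOW} by passing to the symmetry-reduced problem. A prescribed terminal angle, however, does not pass to the quotient. Tr\'elat~\cite{Trelat} prescribes the terminal values of real-valued cyclic coordinates and finds a discrepancy of order $1/T$ on the horizon $T$, which corresponds to a time $O(\eps^{-1})$. He assumes that there are at least as many controls as prescribed coordinates. When the angles outnumber the controls, we know of no earlier improvement of the bound $C\eps^{-2}$, and of no matching lower bound.

This paper treats any numbers of fully actuated shape variables and unactuated angles, for a block-diagonal mass matrix and under Assumptions~\ref{ass:type} and~\ref{ass:cost} below. For nonresonant systems, Theorem~\ref{thm:main} determines, up to a constant factor, the best constant $C$ with which the bound of~\cite{FFOSW} holds at all tolerances below a given one. The answer depends on how well the osculating spaces of the frequency map are approximated by rational subspaces. The resulting exponent is larger than $1$ whenever the angles outnumber the controls, and it ranges over all of $[1,2]$ as the system varies. For the Lagrange top, it is a nowhere continuous function of the momenta. An explicit cost for the top shows that the order $\eps^{-2}$ cannot be lowered under the hypotheses of~\cite{FFOSW}, even for analytic data and the whole trim manifold.

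The mechanism is as follows. At cost $\delta^2$, a small and long-lasting offset of the shape moves the angles by $\delta\sqrt T$ along the first derivatives of the frequency map. Along derivatives of order $j\ge2$, they move only by $\delta^j$. All terminal angles are reachable once this long, thin box covers the torus. The description of the box is modeled on the ball--box theorem~\cite{NSW} and on power series expansions in controllability~\cite[Chap.~8]{Coron}. The use of the geometry of numbers for the covering question follows work on ergodization times of linear flows~\cite{BBB,Bounemoura}. Diophantine rates also occur in quasi-periodic homogenization of Hamilton--Jacobi equations~\cite{TZZ}. In our setting, the arithmetic of the frequency vector itself plays no role; only its derivatives matter.

Section~\ref{sec:systems} introduces the systems and the relevant lattice quantities. Section~\ref{sec:ocp} states the OCP and determines the cost of adjusting the angles. Section~\ref{sec:turnpike} contains the main theorem and computes the exponents. Section~\ref{sec:top} treats the Lagrange top, and Section~\ref{sec:end} concludes.

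\medskip
\noindent\textbf{Notation}: $|\cdot|$ is the Euclidean norm, $\mu$ is Lebesgue measure on $\R$, and $\langle y\rangle$ is the distance from $y$ to the nearest integer vector. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. The positive constants $c,C$ may change from line to line. They may depend on the system, its momentum, the cost and the compact set of initial states, but not on horizons, tolerances or lattice vectors.

\section{Lagrangian systems with unactuated cyclic variables}\label{sec:systems}

\subsection{Frequency map and trims}

Let $S\subseteq\R^d$ be open and convex with $0\in S$, and let $\mathbb T^k=\R^k/2\pi\Z^k$. On $S\times\mathbb T^k$, consider
\[
L(s,\dot s,\dot\theta)=\tfrac12\dot s^\top M_{11}(s)\dot s+\tfrac12\dot\theta^\top M_{22}(s)\dot\theta-V(s),
\]
with smooth data and positive definite $M_{11},M_{22}$. A force $u\in\R^d$ acts on the shape $s$, and no force acts on $\theta$. This is orthogonal forcing in the terminology of~\cite{FFOSW}. The momentum $p=M_{22}(s)\dot\theta$ is conserved, and we fix its value. The equations of motion become
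\begin{equation}\label{eq:EL}\tag{EL}
\dot s=v,\qquad M_{11}(s)\dot v=u-h(s,v),\qquad \dot\theta=\Omega(s)\doteq M_{22}(s)^{-1}p,
\end{equation}
where $h$ is smooth. We call $\Omega$ the \emph{frequency map} and write $z=(s,v)$ and $x=(z,\theta)\in\mathbb X\doteq S\times\R^d\times\mathbb T^k$.

Every constant shape defines a trim. The trim manifold and the torus of trims with shape $0$ are
\[
\cT=\{x\in\mathbb X: v=0\},\qquad \cM=\{x\in\mathbb X: z=0\}.
\]
Thus $\dist(x,\cT)=|v|$ and $\dist(x,\cM)=|z|$. If $\dot\theta$ is kept as a coordinate, as in~\cite{FFOSW}, the first distance is unchanged, and the second changes by a bounded factor near $\cM$.

\begin{remark}[All derivatives occur]\label{rem:jets}
Let $p\neq0$, and let $\Omega$ be any smooth map with $\Omega(0)=p$. On a small ball $S$, the matrix
\[
M_{22}^{-1}=\frac{\Omega\Omega^\top}{p\cdot\Omega}+\mathrm{Id}-\frac{pp^\top}{|p|^2}
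\]
is positive definite and maps $p$ to $\Omega$. Hence the derivatives of a frequency map at $0$ are arbitrary.
\end{remark}

\subsection{Osculating spaces and resonances}

Let $E_0=\{0\}$, and let $E_j$ be the span of the vectors $\partial^\alpha\Omega(0)$ with $1\le|\alpha|\le j$.

\begin{assumption}[Finite type]\label{ass:type}
We have $E_r=\R^k$ for some $r$. We take the least such $r$.
\end{assumption}

For analytic data, this fails only if $\Omega(S)$ lies in an affine hyperplane. In that case, almost all terminal angles are unreachable at any given time.

Let $\pi_j$ be the orthogonal projection onto $F_j=E_j\cap E_{j-1}^\perp$, and set
\[
d_j=\dim F_j,\qquad Q=\sum_{j=1}^r jd_j .
\]
For $n\in\R^k$, define
\[
|n|_j=\max_{1\le|\alpha|\le j}|n\cdot\partial^\alpha\Omega(0)|\asymp\sum_{i\le j}|\pi_in|,
\qquad N(n)=\sum_{j=2}^r|n|_j^{2/j}.
\]
Our results are expressed through the two functions
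\begin{equation}\label{eq:gGamma}
g(T)=\min_{n\in\Z^k\setminus\{0\}}\big(T|n|_1^2+N(n)\big),\qquad
\Gamma(\eps)=\min_{n\in\Z^k\setminus\{0\}}\Big(\frac{|n|_1}{\eps}+N(n)\Big).
\end{equation}
Since $|\cdot|_r$ is a norm, both minima are attained and positive. The function $g$ is concave, continuous and nondecreasing on $(0,\infty)$, and
\begin{equation}\label{eq:doubling}
g(\lambda T)\le\lambda g(T)\qquad\text{for }\lambda\ge1 .
\end{equation}

\begin{definition}[Nonresonance]
System~\eqref{eq:EL} is \emph{nonresonant} if $|n|_1>0$, that is, $D\Omega(0)^\top n\ne0$, for all $n\in\Z^k\setminus\{0\}$.
\end{definition}

For a nonresonant system, $g$ is strictly increasing and unbounded. It may be almost constant over very long intervals. The next lemma shows that it must nevertheless have a steep part before it has grown by more than a fixed factor.

\begin{lemma}\label{lem:steep}
Let Assumption~\ref{ass:type} hold, and let the system be nonresonant. For every $A\ge1$, there is $\Lambda\ge1$ such that each $T'\ge1$ admits a $T\ge T'$ with
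\[
g(T)\le\Lambda g(T')\qquad\text{and}\qquad g(\Lambda T)\ge Ag(T).
\]
\end{lemma}

\begin{proof}
Put $G=g(T')$, and define $T_i\ge T'$ by $g(T_i)=(2A)^iG$ for $0\le i\le k+1$. Let $\Lambda\ge(2A)^k$, and suppose that none of $T_0,\dots,T_k$ has the second property. Then there are $n_0,\dots,n_k\in\Z^k\setminus\{0\}$ with
\begin{equation}\label{eq:ni}
\Lambda T_i|n_i|_1^2+N(n_i)<Ag(T_i)=\tfrac12g(T_{i+1}).
\end{equation}
As $T_{i+1}|n_i|_1^2+N(n_i)\ge g(T_{i+1})$, we get $|n_i|_1^2\ge g(T_{i+1})/(2T_{i+1})$. Together with~\eqref{eq:ni} for $i+1$, this gives
\begin{equation}\label{eq:decay}
|n_{i+1}|_1^2\le(2A/\Lambda)\,|n_i|_1^2\qquad(0\le i<k).
\end{equation}

Consider the norm
\[
\nu(y)=\max\big\{(T'/G)^{1/2}|y|_1,\ G^{-j/2}|y|_j\ (2\le j\le r)\big\}.
\]
By the definition of $G$, every nonzero integer vector has $\nu\ge r^{-r/2}$. Comparing volumes, a $\nu$-ball of radius $\varrho$ therefore contains at most $(1+2r^{r/2}\varrho)^k$ integer points. By~\eqref{eq:ni}, $\nu(n_i)\le(2A)^{(k+1)r/2}$. Hence, for an integer $H$ depending only on $k,r,A$, two of the $(H+1)^{k+1}$ sums $\sum_i m_in_i$ with $m_i\in\{0,\dots,H\}$ coincide.

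We obtain a nontrivial integer relation $\sum_i m_in_i=0$ with $|m_i|\le H$. If $i$ is the first index with $m_i\ne0$, then~\eqref{eq:decay} yields
\[
0<|n_i|_1\le H\sum_{j>i}|n_j|_1\le Hk\,(2A/\Lambda)^{1/2}|n_i|_1 .
\]
This is impossible if we also take $\Lambda>2AH^2k^2$.
\end{proof}

\section{Optimal control with prescribed terminal angles}\label{sec:ocp}

For $x^0\in\mathbb X$ and $T>0$, let $V_T(x^0)$ be the optimal value of
\begin{equation}\label{eq:OCP}\tag{OCP}
\boxed{\;
\begin{aligned}
&\min_{u\in L^2([0,T],\R^d)}\ \int_0^T\ell(z(t),u(t))\dt\\
&\text{subject to \eqref{eq:EL}},\qquad x(0)=x^0,\qquad x(T)=0 .
\end{aligned}\;}
\end{equation}
The angles are prescribed modulo $2\pi$. In the format of~\cite[Sect.~4]{FFOSW}, the terminal constraint is $\psi(x(T))\le0$ with $\psi(x)=|z|^2+\sum_i(1-\cos\theta_i)$.

\begin{assumption}[Stage cost]\label{ass:cost}
The stage cost is
\[
\ell(z,u)=\ell_0(z)+(u-u_0(z))^\top R\,(u-u_0(z)),
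\]
where $R$ is positive definite, $\ell_0$ and $u_0$ are smooth, $u_0(0)=h(0)$, $\ell_0(0)=0$, and $\ell_0(z)\ge c|z|^2$.
\end{assumption}

Assumptions~\ref{ass:type} and~\ref{ass:cost} are in force from now on. The trims in $\cM$ have zero cost. Along a trajectory, $u-u_0(z)=M_{11}(s)\ddot s+O(|z|)$, so
\begin{equation}\label{eq:equiv}
\ell\asymp|z|^2+|\ddot s|^2\qquad\text{while $z$ stays in a fixed compact set.}
\end{equation}

\begin{remark}[Dissipativity and cost controllability]\label{rem:hyp}
Problem~\eqref{eq:OCP} is strictly dissipative in the sense of~\cite{FFOSW} with respect to both $\cM$ and $\cT$, with zero storage function and $\alpha(\eps)=c\eps^2$.

Every state in a compact set can be steered to $\cM$ in unit time at cost at most $C|z^0|^2$. To see this, apply~\eqref{eq:equiv} to $s(t)=\chi_1(t)s^0+\chi_2(t)v^0$. Here $\chi_1,\chi_2$ are smooth functions that vanish near $1$ and match the initial data, with $0\le\chi_1\le1$ and $\sup|\chi_2|$ small. This gives cost controllability on compact sets, which~\cite{FFOSW} defines through the value function with free endpoint. Proposition~\ref{prop:cost} will show that $V_T$ itself is bounded on compact sets, uniformly for large $T$.
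\end{remark}

\subsection{Transfers between optimal trims}

Let $x^0\in\cM$. An admissible trajectory is then determined by an $S$-valued curve $s\in H_0^2(0,T)$. Write $J(s)$ for its cost, and put
\[
\|s\|^2=\int_0^T\big(|z|^2+|\ddot s|^2\big)\dt,\qquad
\Phi=\Omega-\Omega(0),\qquad X(s)=\int_0^T\Phi(s(t))\dt .
\]
The condition on the terminal angles reads
\begin{equation}\label{eq:phase}
X(s)\in\varphi+2\pi\Z^k,\qquad\varphi=-\theta^0-T\Omega(0).
\end{equation}
For each $T$, every phase shift $\varphi$ arises from some $x^0\in\cM$. Both $J$ and $X$ are additive under concatenation.

\begin{lemma}[Curves of small cost]\label{lem:small}
There are $\delta_0\in(0,1]$ and $J_0>0$, independent of $T$, with the following properties.
\begin{enumerate}
\item[(i)] If $\|s\|\le\delta_0$ or $J(s)\le J_0$, then $s$ stays in a fixed closed ball in $S$, and $\max|z|^2\le2\|s\|^2\asymp J(s)$.
\item[(ii)] If $x^0\in\cM$ and $V_T(x^0)<J_0$, then~\eqref{eq:OCP} has an optimal solution. For $d=1$, its control is continuous.
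\end{enumerate}
\end{lemma}

\begin{proof}
Differentiating $|z|^2$ gives $|z(t)|^2\le2\int_0^t(|z|^2+|\ddot s|^2)$. Fix a closed ball around $z=0$ in $S\times\R^d$. By~\eqref{eq:equiv}, applied up to the first exit time, leaving this ball requires both $\|s\|\ge c$ and $J(s)\ge c$. This proves~(i).

By~(i), a minimizing sequence has a subsequence that converges weakly in $H^2$ and strongly in $C^1$. The limit satisfies~\eqref{eq:phase}. It is optimal because $\ell$ is convex in $\ddot s$.

Let $d=1$, and let $s\not\equiv0$ be optimal. If $DX(s)$ were not onto, some $\lambda\ne0$ would satisfy $\lambda\cdot\Omega'=0$ on the range of $s$. This range is a nondegenerate interval containing $0$, which contradicts Assumption~\ref{ass:type}. Regard $\ell$ as a function of $(s,\dot s,\ddot s)$. The multiplier rule then gives, in distributions,
\[
\tfrac{\mathrm d^2}{\mathrm dt^2}\ell_{\ddot s}-\tfrac{\mathrm d}{\mathrm dt}\ell_{\dot s}+\ell_s=\lambda\cdot\Omega'(s)
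\]
for some $\lambda\in\R^k$. Since $\ell_s,\ell_{\dot s}\in L^1$, the function $\ell_{\ddot s}$ is continuous. It is affine in $\ddot s$ with a positive coefficient, so $\ddot s$ and $u$ are continuous.
\end{proof}

Consequently, for $d=1$, all results below also hold with the $L^\infty$ controls used in~\cite{FFOSW}.

\subsection{Reachable phase shifts}

Each integer vector obstructs cheap transfers.

\begin{lemma}[Obstruction]\label{lem:obstruction}
There is $c_0\in(0,1]$ with the following property. For all $n\in\Z^k\setminus\{0\}$ and $T>0$, there is $x^0\in\cM$ such that every admissible curve with $J(s)\le J_0$ satisfies
\[
|n|_1\int_0^T|s|\dt\ge c_0\qquad\text{or}\qquad N(n)J(s)\ge c_0 .
\]
\end{lemma}

\begin{proof}
Choose $\varphi$ with $n\cdot\varphi=\pi$. Then~\eqref{eq:phase} forces $|n\cdot X(s)|\ge\pi$. Since $|n|\lesssim|n|_r$, Taylor's formula gives $|n\cdot\Phi(s)|\lesssim\sum_{j=1}^r|n|_j|s|^j$. For $j\ge2$, we have $|n|_j\le N(n)^{j/2}$ and, by Lemma~\ref{lem:small}, $\int|s|^j\lesssim J(s)^{j/2}$. The claim follows from
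\[
\pi\lesssim|n|_1\int_0^T|s|\dt+\sum_{j=2}^r\big(N(n)J(s)\big)^{j/2}.\qedhere
\]
\end{proof}

For the converse, we use a standard \emph{stability property}. Let $\Psi$ be a local diffeomorphism at $w_0$, and fix a neighborhood of $w_0$. Then there is $c>0$ such that every continuous $\widetilde\Psi$ with $|\widetilde\Psi-\Psi|\le c$ on this neighborhood attains there all $y$ with $|y-\Psi(w_0)|\le c$. Indeed, Brouwer's theorem applies to $\zeta\mapsto y+\zeta-\widetilde\Psi(\Psi^{-1}(\zeta))$ on the closed ball of radius $2c$ around $\Psi(w_0)$.

\begin{lemma}[Reachable box]\label{lem:box}
There are $c_1>0$ and $\delta_1\in(0,\delta_0]$ such that, for $T\ge1$ and $0<\delta\le\delta_1$, the set $\{X(s):s\in C_c^\infty(0,T+k),\ \|s\|\le\delta\}$ contains a translate of $c_1B(T,\delta)$, where
\[
B(T,\delta)=\big\{y\in\R^k:\ |\pi_1y|\le\delta\sqrt T,\quad|\pi_jy|\le\delta^j\ (2\le j\le r)\big\}.
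\]
\end{lemma}

\begin{proof}
Fix $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$ and $\int\chi=1$, and put $\Delta_\delta=\sum_j\delta^j\pi_j$. We have $\pi_j\Phi(a)=P_j(a)+O(|a|^{j+1})$, where $P_j$ is a homogeneous polynomial of degree $j$ whose values span $F_j$.

\emph{Short bumps.} As $\delta\to0$, locally uniformly in $a\in\R^d$,
\[
\Delta_\delta^{-1}\int_0^1\Phi(\delta a\chi(t))\dt\ \longrightarrow\ P(a)\doteq\sum_{j=1}^rP_j(a)\int_0^1\chi^j\dt .
\]
If $\lambda\cdot P$ is constant near $0$, then each $\lambda\cdot P_j$ vanishes, so $\lambda=0$. Hence there are arbitrarily small $a_1,\dots,a_k\in\R^d$ and vectors $e_1,\dots,e_k\in\R^d$ such that the $DP(a_i)e_i$ form a basis of $\R^k$. The map $\Psi(w)=\sum_iP(a_i+w_ie_i)$ is a local diffeomorphism at $0$.

Concatenate the $k$ bumps $\delta(a_i+w_ie_i)\chi$. For small $a_i$ and $w$, the resulting curve has norm at most $\delta/2$. By the stability property, there is $c'>0$ such that, for small $\delta$, these curves produce all phase shifts
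\begin{equation}\label{eq:bumps}
\Delta_\delta\Psi(0)+y'\qquad\text{with }|\Delta_\delta^{-1}y'|\le c'.
\end{equation}

\emph{One long bump.} Let $y\in c_1B(T,\delta)$. Choose $b\in\R^d$ with $T\,D\Omega(0)b=\pi_1y$ and $|b|\le Cc_1\delta/\sqrt T$. For small $c_1$, the curve $b\chi(t/T)$ has norm at most $\delta/2$. Its phase shift is $\pi_1y+e$, where
\[
|\pi_1e|\le CT|b|^2\le Cc_1^2\delta,\qquad|\pi_je|\le CT|b|^j\le Cc_1^2\delta^j\quad(j\ge2).
\]
Thus $y'=y-\pi_1y-e$ satisfies $|\Delta_\delta^{-1}y'|\le rc_1+Cc_1^2\le c'$ for small $c_1$. Appending the short bumps from~\eqref{eq:bumps} gives the phase shift $\Delta_\delta\Psi(0)+y$.
\end{proof}

\subsection{The cost of adjusting the angles}

We recall Khinchin's flatness theorem, see~\cite{KL}: there is $\omega_k$ such that a compact convex set $B\subset\R^k$ contains a point of $\Z^k$ whenever
\[
\max_{y\in B}n\cdot y-\min_{y\in B}n\cdot y>\omega_k\qquad\text{for all }n\in\Z^k\setminus\{0\}.
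\]

\begin{proposition}\label{prop:cost}
There is $T_*\ge1$ such that
\[
W(T)\doteq\sup_{x^0\in\cM}V_T(x^0)\asymp\frac1{g(T)}\qquad\text{for }T\ge T_* .
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:obstruction} to a minimizer $n$ in the definition of $g(T)$. If $J(s)\le J_0$, then $(\int|s|)^2\lesssim TJ(s)$, and both alternatives give $g(T)J(s)\ge c$. If $J(s)>J_0$, the same follows from $g(T)\ge g(1)$. This is the lower bound.

For the upper bound, let $T\ge1$ and $\delta^2=\delta_1^2g(1)/g(T)$. For each $n\in\Z^k\setminus\{0\}$, one of the $r$ terms in $T|n|_1^2+N(n)$ is at least $g(T)/r$. If it is the first, then $\delta\sqrt T|\pi_1n|\ge c$. Otherwise $|n|_j\ge c\delta^{-j}$ for some $j\ge2$, and hence $\delta^i|\pi_in|\ge c$ for some $i\le j$. In both cases,
\[
\max_{y\in B(T,\delta)}n\cdot y\ge c .
\]
By the flatness theorem, there is an integer $m$, independent of $T$, such that every translate of $mc_1B(T,\delta)$ meets $2\pi\Z^k$. The concatenations of $m$ curves from Lemma~\ref{lem:box} produce all phase shifts in one translate of this set. They therefore solve~\eqref{eq:phase} for every $\varphi$, and
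\[
W\big(m(T+k)\big)\le Cm\delta^2\lesssim1/g(T).
\]
By~\eqref{eq:doubling}, this is the upper bound with $T_*=m(k+1)$.
\end{proof}

\section{Sharp estimates for manifold turnpikes}\label{sec:turnpike}

Fix a compact set $K$ with $\cM\subseteq K\subset\mathbb X$.

\begin{definition}[Excursion time and turnpike exponent]
For $\mathcal N\in\{\cM,\cT\}$, let
\[
\tau_{\mathcal N}(\eps)=\sup\ \mu\big(\{t\in[0,T]:\dist(x^\star(t),\mathcal N)>\eps\}\big),
\]
where the supremum is over all $x^0\in K$, all $T>0$ and all optimal solutions $x^\star$ of~\eqref{eq:OCP}. The \emph{turnpike exponent} is
\[
\gamma_{\mathcal N}=\limsup_{\eps\to0}\frac{\log\tau_{\mathcal N}(\eps)}{\log(1/\eps)} .
\]
\end{definition}

Thus $\tau_{\mathcal N}(\eps)$ is the best constant $C_{K,\eps}$ in the manifold turnpike property of~\cite[Sect.~4.1]{FFOSW}. The dissipativity bound states that $\eps^2\tau_{\mathcal N}(\eps)$ is bounded as $\eps\to0$. Note also that $\tau_\cT\le\tau_\cM$.

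\subsection{Improvement of the dissipativity bound}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:type} and~\ref{ass:cost} hold, and let $\Gamma$ be given by~\eqref{eq:gGamma}. For all sufficiently small $\eps>0$,
\begin{equation}\label{eq:upper}
\tau_\cM(\eps)\lesssim\frac1{\eps^2\,\Gamma(\eps)} .
\end{equation}
If the system is nonresonant, then
\begin{equation}\label{eq:sharp}
\sup_{0<\eta\le\eps}\eta^2\,\tau_\cM(\eta)\asymp\frac1{\Gamma(\eps)} .
\end{equation}
\end{theorem}

\begin{proof}
Define $T_\eps$ by $\eps^2T_\eps\,g(T_\eps)=1$, so that $T_\eps\to\infty$ as $\eps\to0$. The number $G=g(T_\eps)$ is the minimum of $(|n|_1/\eps)^2/G+N(n)$. A minimizer has $|n|_1/\eps\le G$ and $N(n)\le G$. Conversely, every $n$ satisfies either $|n|_1/\eps\ge G$ or $|n|_1/\eps\ge(|n|_1/\eps)^2/G$. Therefore
\begin{equation}\label{eq:compare}
g(T_\eps)\le\Gamma(\eps)\le2g(T_\eps).
\end{equation}

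\emph{Upper bound.} By~\eqref{eq:compare}, it suffices to show $\tau_\cM(\eps)\lesssim T_\eps$. We may assume $T>3T_\eps$ and $T_\eps\ge T_*$. Remark~\ref{rem:hyp} and Proposition~\ref{prop:cost} give $V_T\le C$ on $K$. An optimal solution therefore has $|z^\star(t_0)|^2\le C/T_\eps$ at some $t_0\le T_\eps$.

From time $t_0$, we can reach $\cM$ in unit time and then adjust the angles in the remaining time, which is at least $T_\eps$. By the principle of optimality and~\eqref{eq:doubling},
\[
\int_{t_0}^T|z^\star|^2\dt\lesssim\frac1{T_\eps}+\frac1{g(T_\eps)}\lesssim\frac1{g(T_\eps)}=\eps^2T_\eps .
\]
Chebyshev's inequality bounds the time with $|z^\star|>\eps$ by $t_0+CT_\eps$. This proves~\eqref{eq:upper}. Since $\Gamma$ is nonincreasing, the upper estimate in~\eqref{eq:sharp} follows.

\emph{Lower bound.} Let $W\le C_1/g$ on $[T_*,\infty)$, with $C_1\ge1$. Apply Lemma~\ref{lem:steep} with $A=2C_1/c_0$ and $T'=T_\eps$ to obtain $\Lambda$ and $T$. Let $n$ attain $g(T)$. Consider~\eqref{eq:OCP} on the longer horizon $\Lambda T$, with the initial state that Lemma~\ref{lem:obstruction} assigns to $n$. Its value is at most
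\[
\frac{C_1}{g(\Lambda T)}\le\frac{c_0}{2g(T)} .
\]
This is less than $J_0$ for small $\eps$, because $g$ is unbounded. Hence an optimal curve $s$ exists. As $N(n)\le g(T)$, the second alternative of Lemma~\ref{lem:obstruction} fails. Consequently,
\[
\int_0^{\Lambda T}|s|\dt\ge\frac{c_0}{|n|_1}\ge c_0\sqrt{\frac T{g(T)}},\qquad
\int_0^{\Lambda T}|s|^2\dt\lesssim\frac1{g(T)} .
\]
Put $\eta=c_0/\big(2\Lambda\sqrt{Tg(T)}\big)$. Then $\eta\le\eps$, since $T\ge T_\eps$. Let $\mathcal E=\{t:|s(t)|>\eta\}$. The complement of $\mathcal E$ contributes at most $\eta\Lambda T=\frac{c_0}2\sqrt{T/g(T)}$ to the first integral. The Cauchy--Schwarz inequality now gives
\[
\frac{c_0^2\,T}{4g(T)}\le\Big(\int_{\mathcal E}|s|\dt\Big)^2\lesssim\frac{\mu(\mathcal E)}{g(T)} .
\]
Thus $\tau_\cM(\eta)\ge\mu(\mathcal E)\gtrsim T$. Since $\Lambda$ does not depend on $\eps$,
\[
\eta^2\tau_\cM(\eta)\gtrsim\frac1{g(T)}\ge\frac1{\Lambda g(T_\eps)}\gtrsim\frac1{\Gamma(\eps)}.\qedhere
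\]
\end{proof}

For a nonresonant system and $\beta\ge0$, estimate~\eqref{eq:sharp} shows that $\tau_\cM(\eps)\lesssim\eps^{\beta-2}$ holds if and only if $\Gamma(\eps)\gtrsim\eps^{-\beta}$. Hence
\begin{equation}\label{eq:exponent}
\gamma_\cM=2-\sup\{\beta\ge0:\ \Gamma(\eps)\gtrsim\eps^{-\beta}\text{ as }\eps\to0\}.
\end{equation}
In particular, the exponent is the same for all costs that satisfy Assumption~\ref{ass:cost}.

\subsection{Values of the turnpike exponent}

The dimensions of the osculating spaces alone give a lower bound, and this bound is typically the exact exponent.

\begin{corollary}\label{cor:generic}
Suppose $d_1\ge1$, and put $\gamma_0=2Q/(Q+d_1)$.
\begin{enumerate}
\item[(i)] If the system is nonresonant, then $\limsup_{\eps\to0}\eps^{\gamma_0}\tau_\cM(\eps)>0$.
\item[(ii)] For almost every $U\in GL_k(\R)$, any system whose frequency map has the derivatives $U\partial^\alpha\Omega(0)$, $1\le|\alpha|\le r$, is nonresonant and has $\gamma_\cM=\gamma_0$.
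\item[(iii)] For $d=1$ and almost every $(\Omega'(0),\dots,\Omega^{(k)}(0))\in\R^{k\times k}$,
\[
\gamma_\cM=2-\frac4{k^2+k+2}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For $\eps\le1\le G$, the symmetric convex body
\[
D(\eps,G)=\{y:\ |y|_1\le\eps G,\ |y|_j\le G^{j/2}\ (2\le j\le r)\}
\]
has volume comparable to $\eps^{d_1}G^{(Q+d_1)/2}$, because its defining bounds are nondecreasing in $j$. Put $\beta_0=2-\gamma_0=2d_1/(Q+d_1)$.

(i) Let $G=C\eps^{-\beta_0}$ with $C$ large. By Minkowski's convex body theorem, $D(\eps,G)$ contains a nonzero integer vector. Thus $\Gamma(\eps)\le rG$, and~\eqref{eq:sharp} excludes $\tau_\cM(\eps)=o(\eps^{-\gamma_0})$.

(ii) The new system has the seminorms $|U^\top n|_j$. Restrict $U$ to a compact subset of $GL_k(\R)$. For fixed $n\ne0$, the set of $U$ with $U^\top n\in D(\eps,G)$ has measure at most $C|n|^{-k}\vol D(\eps,G)$. It is empty unless $|n|\le CG^r$. The union of these sets over $n\in\Z^k\setminus\{0\}$ therefore has measure at most
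\[
C\eps^{d_1}G^{(Q+d_1)/2}\log(2G).
\]
For $G=\eps^{-\beta}$ with $0<\beta<\beta_0$, this is summable over $\eps=2^{-i}$. The Borel--Cantelli lemma and monotonicity give $\Gamma(\eps)\gtrsim\eps^{-\beta}$ for almost every $U$. In particular, $\Gamma$ is unbounded, so the system is nonresonant. Let $\beta\uparrow\beta_0$ along a sequence, and use~\eqref{eq:exponent} and~(i).

(iii) Apply~(ii) to a frequency map whose first $k$ derivatives are the standard basis. Here $d_1=1$ and $Q=k(k+1)/2$.
\end{proof}

For $k=1,2,3,4$, the exponents in~(iii) are $1$, $3/2$, $12/7$ and $20/11$. If $r=1$, then $\Gamma(\eps)\asymp1/\eps$ and $\gamma_\cM=1$. An example is the Kepler problem with radial thrust, nonzero angular momentum and a prescribed terminal angle.

\begin{remark}[Pointwise estimates]
Suppose that, uniformly over $K$ and for some $\nu,\sigma>0$,
\[
\dist(x^\star(t),\cM)\le C\big(e^{-\nu t}+e^{-\nu(T-t)}+T^{-\sigma}\big).
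\]
Then $\tau_\cM(\eps)\lesssim\eps^{-1/\sigma}$, so $\sigma\le1/\gamma_\cM$. If $k>d$, then $Q>d_1$ and $\gamma_0>1$. A rate $1/T$ of the kind found in~\cite{Trelat} is thus impossible for every nonresonant system with more angles than controls.
\end{remark}

When a single direction is missing at first order, the exponent is a classical Diophantine quantity. For $\xi\in\R^d\setminus\mathbb Q^d$, let
\[
\kappa(\xi)=\sup\{\sigma:\ \langle q\xi\rangle\le q^{1-\sigma}\text{ for infinitely many integers }q\ge1\}.
\]
For $d=1$, this is the irrationality exponent. Dirichlet's theorem gives $\kappa\ge1+1/d$. Equality holds almost everywhere, and $\kappa$ takes every value in $[1+1/d,\infty]$ by a theorem of Jarn\'ik~\cite{Jarnik}.

\begin{corollary}\label{cor:codim}
Let $k=d+1$, $d_1=d$ and $r=2$, and let $(\xi,1)$ be normal to $E_1$. If $\xi\notin\mathbb Q^d$, then
\[
\gamma_\cM=2-\frac1{\kappa(\xi)} .
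\]
As $d$, $k$ and the system vary, $\gamma_\cM$ takes every value in $[1,2]$.
\end{corollary}

\begin{proof}
For $n=(m,q)\in\Z^d\times\Z$, we have $|n|_1\asymp|m-q\xi|$ and $N(n)\asymp|q|+|m-q\xi|$. So the system is nonresonant. For $\eps\le1$, vectors with $q=0$ are, up to a constant, no better than the best vector with $q=1$. Hence
\[
\Gamma(\eps)\asymp\min_{q\ge1}\big(q+\langle q\xi\rangle/\eps\big).
\]
For $0<\beta<1$, it follows that
\begin{equation}\label{eq:dioph}
\Gamma(\eps)\gtrsim\eps^{-\beta}\quad\Longleftrightarrow\quad\langle q\xi\rangle\gtrsim q^{1-1/\beta}\ \text{ for all }q\ge1.
\end{equation}
For the forward implication, take $\eps=\langle q\xi\rangle/q$. For the converse, distinguish $q\ge\eps^{-\beta}$ from $q<\eps^{-\beta}$. The right-hand condition holds if $1/\beta>\kappa(\xi)$ and fails if $1/\beta<\kappa(\xi)$. Now~\eqref{eq:exponent} gives the formula.

By Remark~\ref{rem:jets} and Jarn\'ik's theorem, all exponents in $[1+\frac1{d+1},2]$ occur for each $d$. The exponent $1$ occurs when $r=1$.
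\end{proof}

\section{Lagrange top: Attaining the dissipativity bound}\label{sec:top}

Consider a heavy symmetric top with a fixed point. Let $s\in(-\pi/2,\pi/2)$ be the elevation of its axis above the horizontal, $\theta_1$ the precession angle and $\theta_2$ the spin angle. In suitable units,
\[
L=\tfrac12\big(\dot s^2+\dot\theta_1^2\cos^2s\big)+\tfrac I2\big(\dot\theta_2+\dot\theta_1\sin s\big)^2-\sin s,\qquad I>0.
\]
The control is a torque on $s$, so $d=1$, $k=2$ and $\ddot s=u-h(s)$. The trims in $\cM$ are steady precessions with horizontal axis. Solving for the angular velocities gives $\dot\theta_1=(p_1-p_2\sin s)/\cos^2s$ and $\dot\theta_2=p_2/I-\dot\theta_1\sin s$. Therefore
\begin{equation}\label{eq:topPhi}
\Phi(s)=-\frac{\sin s}{\cos^2s}\begin{pmatrix}p_2\\p_1\end{pmatrix}+\tan^2s\begin{pmatrix}p_1\\p_2\end{pmatrix}.
\end{equation}
We assume $p_2\ne0$ and $\rho\doteq p_1/p_2\ne\pm1$. Then Assumption~\ref{ass:type} holds with $d_1=1$ and $r=2$, and $(-\rho,1)$ is normal to $E_1$.

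Theorem~\ref{thm:main} leaves two questions open for this system. It gives no lower bound for rational $\rho$. Also, its lower bound comes from an offset of the shape, during which the solution might remain close to another trim. We answer both questions for the analytic cost
\begin{equation}\label{eq:topcost}
\ell=s^2+v^2+5(s^4+v^4)+\big(u-h(s)+\tfrac32s\big)^2,
\end{equation}
which satisfies Assumption~\ref{ass:cost}. Its quadratic part favors oscillations of unit frequency. Its quartic part spreads them over the horizon.

\begin{proposition}\label{prop:top}
For the cost~\eqref{eq:topcost}, there is $c_*>0$ such that
\[
\tau_\cT(\eps/2)\gtrsim\frac1{q\eps^2}
\]
for all integers $q\ge1$ and all $\eps>0$ with $\langle q\rho\rangle\le c_*\eps q$ and $\eps q\le c_*$.
\end{proposition}

\begin{proof}
\emph{Step 1: Splitting the cost.} For $s\in H_0^2(0,T)$ with mean $\bar s$, put
\begin{align*}
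X_1&=\int_0^T\frac{\sin s}{\cos^2s}\dt,&X_2&=\int_0^T\tan^2s\dt,&\bar J&=\frac{X_1^2}T+\frac94X_2,\\
Y&=\int_0^T(s^4+\dot s^4)\dt,&Z&=\int_0^T(\ddot s+s-\bar s)^2\dt .
\end{align*}
By~\eqref{eq:topPhi}, the pair $(X_1,X_2)$ determines the phase shift. Integrating by parts and using that $\ddot s+s$ has mean $\bar s$, we obtain
\[
J(s)=\int(\ddot s+s)^2+\frac94\int s^2+5Y=Z+T\bar s^2+\frac94\int s^2+5Y .
\]
We have $\sin s/\cos^2s=s+\frac56s^3+O(s^5)$ and $\tan^2s=s^2+\frac23s^4+O(s^6)$. If $\max|s|$ is below a small absolute constant, these expansions and H\"older's inequality give
\begin{equation}\label{eq:errors}
\Big|X_2-\int s^2\Big|\le\frac34Y,\qquad
\Big|\frac{X_1^2}T-T\bar s^2\Big|\le\frac9{4T}\int|s|^3\int|s|\le\frac94Y .
\end{equation}
Since $\frac94\cdot\frac34+\frac94<4$, such curves satisfy
\begin{equation}\label{eq:split}
\bar J+Z+Y\le J(s)\le\bar J+Z+9Y .
\end{equation}

\emph{Step 2: Comparison curves.} Let $T\ge1/\eps$ be an integer multiple of $2\pi$. Fix $\chi\in C_c^\infty(0,1)$ with $\int\chi^2=2$. For $|\alpha|,|\beta|\le2$, the curve
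\[
s(t)=\eps\big(\alpha(1-\cos t)+\beta\chi(t/T)\sin t\big)
\]
belongs to $H_0^2(0,T)$. It has $Y\lesssim\eps^4T$ and
\[
Z\le\int(\ddot s+s-\eps\alpha)^2\lesssim\eps^2/T\le\eps^4T .
\]
Uniformly in $\alpha$ and $\beta$,
\[
\Big(\frac{X_1}{\eps T},\frac{X_2}{\eps^2T}\Big)=\big(\alpha,\tfrac32\alpha^2+\beta^2\big)+O(\eps).
\]
The leading map is a local diffeomorphism at $(0,1)$. By the stability property, there is $c_2>0$ such that, for small $\eps$, every pair with
\begin{equation}\label{eq:window}
|X_1|\le c_2\eps T,\qquad|X_2-\eps^2T|\le c_2\eps^2T
\end{equation}
is produced by a curve of cost at most $\bar J+C\eps^4T$.

\emph{Step 3: Choice of horizon and phase.} We first fix a small $\lambda>0$ and then a much smaller $c_*$. The constants $C$ below depend on neither. Choose an integer multiple $T$ of $2\pi$ with
\[
\lambda/q\le\eps^2T\le2\lambda/q .
\]
Since $\eps\le\eps q\le c_*$, this is possible, and $\eps T\ge\lambda/c_*\ge1$. Choose $x^0\in\cM$ with $\varphi=\eps^2T(p_1,p_2)^\top$. The pair $(0,\eps^2T)$ is admissible, so Step~2 gives
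\begin{equation}\label{eq:topvalue}
V_T(x^0)\le\big(\tfrac94+C\eps^2\big)\eps^2T\le3\eps^2T\le6\lambda .
\end{equation}
By Lemma~\ref{lem:small}, an optimal curve $s$ exists and is small enough for Step~1. From now on, all quantities refer to this curve. As $\bar J\le J(s)$, we have $|X_1|\le2\eps T$ and $0\le X_2\le2\eps^2T$.

Let $m$ be an integer nearest to $q\rho$, and put $n=(-m,q)$. The numbers
\[
a=n\cdot(p_2,p_1)=p_2(q\rho-m),\qquad b=n\cdot(p_1,p_2)=p_2q(1-\rho^2)+\rho a
\]
satisfy $|a|\le Cc_*\eps q$ and $|b|\asymp q$. By~\eqref{eq:phase},
\[
-aX_1+b(X_2-\eps^2T)\in2\pi\Z .
\]
This number has modulus at most $Cq\eps^2T\le2C\lambda<2\pi$, so it is zero. Using~\eqref{eq:topvalue} again, we conclude that
\begin{equation}\label{eq:located}
|X_2-\eps^2T|\le Cc_*\eps^2T,\qquad\frac{X_1^2}T\le J(s)-\frac94X_2\le Cc_*\eps^2T .
\end{equation}

\emph{Step 4: The optimal curve oscillates.} By~\eqref{eq:located}, the pair $(X_1,X_2)$ satisfies~\eqref{eq:window}. A comparison curve with the same pair is admissible and has the same $\bar J$. Optimality and~\eqref{eq:split} therefore yield
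\[
Z+Y\le C\eps^4T .
\]
With~\eqref{eq:errors} and~\eqref{eq:located}, this gives $\int(s-\bar s)^2=(1+O(c_*))\eps^2T$. Integration by parts and the Cauchy--Schwarz inequality then show that
\[
\int\dot s^2=\int(s-\bar s)^2-\int(s-\bar s)(\ddot s+s-\bar s)\ge\tfrac12\eps^2T .
\]
For $\mathcal E=\{t:|\dot s(t)|>\eps/2\}$, it follows that
\[
\tfrac14\eps^2T\le\int_{\mathcal E}\dot s^2\le\big(\mu(\mathcal E)\,Y\big)^{1/2}\le C\eps^2\big(\mu(\mathcal E)\,T\big)^{1/2}.
\]
Hence $\tau_\cT(\eps/2)\ge\mu(\mathcal E)\gtrsim T\ge\lambda/(q\eps^2)$.
\end{proof}

\begin{theorem}\label{thm:top}
Consider the Lagrange top with $p_2\neq0$ and $\rho=p_1/p_2\ne\pm1$. If $\rho$ is irrational, then $\gamma_\cM=2-1/\kappa(\rho)$ for every cost satisfying Assumption~\ref{ass:cost}. For the cost~\eqref{eq:topcost}, the following hold as $\eps\to0$.
\begin{enumerate}
\item[(i)] If $\rho$ is rational, then $\tau_\cT(\eps)\asymp\tau_\cM(\eps)\asymp\eps^{-2}$.
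\item[(ii)] If $\rho$ is irrational, then $\gamma_\cT=2-1/\kappa(\rho)$.
\item[(iii)] If $\rho$ is badly approximable, that is, $\inf_{q\ge1}q\langle q\rho\rangle>0$, then $\tau_\cT(\eps)\asymp\tau_\cM(\eps)\asymp\eps^{-3/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first assertion is Corollary~\ref{cor:codim}. All upper bounds follow from $\tau_\cT\le\tau_\cM$, \eqref{eq:upper} and~\eqref{eq:dioph}. For the lower bounds, we apply Proposition~\ref{prop:top}.

(i) Let $q$ be the denominator of $\rho$. The proposition applies to all $\eps\le c_*/q$.

(ii) Let $1<\sigma<\kappa(\rho)$. There are arbitrarily large $q$ with $\langle q\rho\rangle\le q^{1-\sigma}$. For these, the choice $\eps=q^{-\sigma}/c_*$ gives $\tau_\cT(\eps/2)\gtrsim\eps^{-2+1/\sigma}$.

(iii) Let $c'=\inf_qq\langle q\rho\rangle$ and $P=(c'c_*\eps)^{-1/2}$. Dirichlet's theorem provides $q\le P$ with $\langle q\rho\rangle\le1/P$. Then $q\ge c'P$, so $\langle q\rho\rangle\le c'c_*\eps P\le c_*\eps q$. Also $\eps q\le\eps P\le c_*$ for small $\eps$. Thus $\tau_\cT(\eps/2)\gtrsim1/(P\eps^2)\gtrsim\eps^{-3/2}$.
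\end{proof}

For the cost~\eqref{eq:topcost}, the exponent is therefore $3/2$ for almost every momentum ratio. Since $\kappa$ is invariant under rational translations, it also takes every value in $[3/2,2]$ on every interval of ratios.

\begin{remark}[One shape variable and one angle]
Deleting the spin angle and the term containing $I$ gives the spherical pendulum. For $p_1\ne0$, its phase shift is $p_1X_2$. The proof of Proposition~\ref{prop:top} applies with $\varphi=\eps^2Tp_1$, $n=q=1$, $a=0$ and $b=p_1$. Hence $\tau_\cT(\eps)\asymp\eps^{-2}$ for the cost~\eqref{eq:topcost}. The dissipativity bound is thus attained already in the scalar setting $d=k=1$ in which~\cite{FFOSW} formulates its OCPs.
\end{remark}

\section{Conclusions and Outlook}\label{sec:end}

The order $\eps^{-2}$ given by the manifold turnpike theorem of~\cite{FFOSW} is sharp for analytic mechanical systems with quadratic dissipation. For system~\eqref{eq:EL} under Assumptions~\ref{ass:type} and~\ref{ass:cost}, the bound can be divided by the lattice quantity $\Gamma(\eps)$. For nonresonant systems, no monotone gain of larger order is possible. The resulting exponents fill $[1,2]$, and an arbitrarily small change of the conserved momentum can alter them.

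Two questions remain open. For resonant systems, and for the distance to the whole trim manifold, we have proved lower bounds only for the top and the pendulum with the cost~\eqref{eq:topcost}. We expect the general answer in these cases to depend on the higher-order terms of the cost. Moreover, a mass matrix that is not block diagonal adds a geometric phase to $X(s)$, and the corresponding version of Lemma~\ref{lem:box} remains to be found.

\end{document}
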